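# Uncomputable Autocorrelation Constants and the Limits of Certified Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp constants in autocorrelation inequalities are bounded from above by explicit functions and from below by certified convex relaxations. We determine when the two sides can meet. In the first autocorrelation inequality, replace the maximum of $f*f$ by its oscillation on a finite union of intervals, and let $f\ge0$ be supported on another such union. The classical inequality is one member of this family. We prove that the sharp constants of the family are exactly the nonnegative upper semicomputable numbers, and that no algorithm can tell the constant $0$ from the constant $1$. For one such inequality, step functions approach the sharp constant while every sound method of certifying lower bounds stops a positive distance short of it. Certified bounds converge if and only if near-extremizers obey a computable $L^2$ bound. For the two constants studied by Kim and Pilanci, we give relaxations that converge at explicit rates.

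## 1 Introduction

Automated search now works on both sides of sharp-constant problems. Georgiev et al. (2025) used it to find functions that bound autocorrelation constants from above. Kim and Pilanci (2026) used it to find convex relaxations that bound them from below. In their loop one agent proposes a constraint, another checks its proof, and a dual point certifies the resulting number. They obtained $1.2937$ for the first autocorrelation constant and $0.37912$ for the Erdős minimum overlap constant.

The two sides come with different guarantees. An exhaustive search over step functions approaches the sharp constant, however slowly. A lower bound needs a proof about all functions, and it is not clear that enough proofs exist. Kim and Pilanci describe their bounds as rising toward the true value, and they close by asking on which class of problems their method works. A basic part of this question is whether a gap between the two sides can always be closed by better constraints and more computation.

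We show that it cannot. We consider inequalities that ask how flat $f*f$ can be on a finite union of intervals. They involve one nonnegative function of one variable, and their only data are the endpoints of the intervals. Their sharp constants are exactly the nonnegative limits of computable nonincreasing sequences of rationals (Theorem 4.1). Some of these constants therefore cannot be approached from below by any sound procedure, whoever proposes the constraints. We then characterize the members of the family for which certified bounds converge (Theorem 4.4). Both constants of Kim and Pilanci lie on the good side, and branching is all that needs to be added to the kinds of constraints they use (Theorem 4.5).

The closest earlier results are the undecidability of inequalities between graph densities (Hatami and Norine, 2011) and between additive densities (Li, 2025). They concern exact validity and give no gap; for graph densities the optimal value can still be approximated by the regularity lemma. We borrow from them the encoding of an integer $n$ by an equality case at $1/n$. Testing integrality with a sine, and making the test robust with a polynomial weight, goes back to Richardson (1968). Constants that can be approached from only one side are known in symbolic dynamics (Hochman and Meyerovitch, 2010) and in quantum theory (Ji et al., 2020; Xu et al., 2026). To our knowledge, ours are the first such constants in autocorrelation inequalities.

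## 2 Preliminaries

### 2.1 Autocorrelation Inequalities

Write $I=[-\frac14,\frac14]$, $m(f)=\int f$ and $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$. We follow the problem numbering of Georgiev et al. (2025).

**The first autocorrelation inequality.** The constant $C_{6.2}$ is the infimum of $\max_{|t|\le1/2}f*f(t)$ over $f\ge0$ with $\int_If=1$. It governs the size of generalized Sidon sets (Cilleruelo et al., 2010). Restricting $f$ to $I$ and truncating its values only lowers $f*f$, so it suffices to consider bounded $f$ supported on $I$.

**The Erdős minimum overlap problem.** After rescaling $[-1,1]$ to $I$,
$$C_{6.5}=4\inf_f\max_t\int f(x)g(x+t)\,dx,$$
where $0\le f\le1_I$, $m(f)=\frac14$ and $g=1_I-f$. White (2023) introduced the convex relaxation of this problem.

**Flatness inequalities.** A *region* is a nonempty finite union of compact intervals with rational endpoints and positive length. Let $A,B$ be regions with $|B\cap I|>0$. Let $C(A,B)$ be the largest constant such that
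$$\max_{t\in A}f*f(t)-\min_{t\in A}f*f(t)\ \ge\ C(A,B)\Big(\int_{-1/4}^{1/4}f\Big)^2\tag{1}$$
for all nonnegative $f\in L^2(\mathbb R)$ that vanish outside $B$. We write $\operatorname{osc}_A(f*f)$ for the left side, and call such an $f$ *admissible* if $\int_If=1$.

The function $f*f$ is continuous, and it vanishes at $\pm\frac12$ when $B=I$. Hence
$$C([-\tfrac12,\tfrac12],I)=C_{6.2}.$$
The flatness of autoconvolutions is itself an old theme, from Erdős and Fuchs (1956) to Crmarić et al. (2026).

### 2.2 Convex Relaxation and Certified Bounds

A *verifier* is an algorithm that reads $A$, $B$, a rational $\beta$ and a finite certificate, and then accepts or rejects. It is *sound* if acceptance implies $C(A,B)\ge\beta$. For example, the certificate may consist of a convex program, a dual-feasible point, and a proof in a fixed sound formal system that the constraints are valid. We place no restriction on how certificates are found.

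A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. It is *computable* if it is also the limit of a computable nondecreasing one. We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Davis, 1973).

**Theorem 2.1.** For every recursively enumerable set $\mathcal D$ of triples of positive integers there is $P\in\mathbb Z[n_0,\dots,n_k]$ with the following property: $(n_0,n_1,n_2)\in\mathcal D$ if and only if $P(n_0,\dots,n_k)=0$ for some positive integers $n_3,\dots,n_k$.

## 3 Method

### 3.1 Problem Formulation

A function supported on widely separated intervals is a list of independent pieces. Near a given point, its autoconvolution is a sum of convolutions of these pieces. We design inequalities in these terms.

A *window system* has finitely many pieces and windows. A *piece* $x$ is an unknown nonnegative $L^2$ function that vanishes outside a prescribed region $B_x\subset[-10,10]$. A *window* is a rational interval $W\subset[-10,10]$ together with a sum $\Sigma$ of convolutions of pieces.

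We start with one piece $x_0$, with region $[0,\ell]$ for some $\ell\le\frac14$, and one window on $[-4,4]$, with $\Sigma=\frac12x_0*x_0$. The system then grows by three moves.

- **(M1)** Add a piece $v$. For each $x$ in a possibly empty list of distinct old pieces, add a window with sum $v*x$.
- **(M2)** For distinct old pieces $x_1,\dots,x_k$, add pieces $v_1,\dots,v_k$ and one window with sum $\sum_i v_i*x_i$.
- **(M3)** Add two pieces $v,v'$, and add the term $v*v'$ to an old window.

An assignment of functions to the pieces is *$\varepsilon$-flat* if $1-\varepsilon\le\Sigma\le1$ on $W$ for every window. Minimizing $2\varepsilon/m(x_0)^2$ over such assignments is a problem of the form (1); see Lemma A.1.

### 3.2 Convolution Systems

Arithmetic is easier to express through equations. A *convolution system* has finitely many unknown nonnegative $L^2$ functions $y$. Each vanishes outside a rational interval $B_y\subset[-2,2]$. The equations are of three kinds:

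- **(E1)** $y=1_{B_y}$;
- **(E2)** $y=y'$, or $y=y'+y''$ with $y',y''$ distinct unknowns;
- **(E3)** $y=(y'*y'')\,1_{B_y}$.

Every system contains unknowns $\mathbf 1$ and $\mathbf L$ with the equations
$$\mathbf 1=1_{[0,1]},\qquad \mathbf L=1_{[-2,2]},\qquad \mathbf 1=(\mathbf 1*\mathbf L)1_{[0,1]}.\tag{2}$$
It also has two distinguished unknowns: $x_0$, with region $[0,\ell]$, and $x_*$, with region $[0,1]$.

An *exact solution* satisfies the equations, with every unknown and every convolution in (E3) bounded by $1$. We measure errors in the norm
$$\|h\|=\sup_J\Big|\int_Jh\Big|,$$
where $J$ ranges over intervals. Cutting $h$ to an interval does not increase this norm, and $\|h*y\|\le\|h\|\,m(y)$ for $y\ge0$. In a *$\delta$-solution*, each equation holds up to an error of norm at most $\delta$, and $\int_Jy\le|J|+\delta$ for every unknown $y$ and interval $J$.

### 3.3 The Reduction

**Linear equations.** Windows contain only convolutions. We obtain linear terms by convolving with pieces that are forced to be close to a point mass. Two windows force four nonnegative first moments to have sum $O(\varepsilon)$. As a result, $\varepsilon$-flat assignments give $O(\varepsilon)$-solutions of a prescribed convolution system (Appendix A).

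**Integers.** Translates of $[0,a]$ tile $[0,1]$ only when $1/a$ is an integer. A smoothed form of this tiling is a convolution equation, and its Fourier transform at frequency $1/a$ tests integrality (Appendix B).

**Precision.** An approximate solution says nothing about integers that are large compared with $1/\varepsilon$. We therefore make the system bound $m(x_0)$ by a high power of the reciprocals of its integers. The oscillation in (1) is measured against $m(x_0)^2$, so any competitive function solves the system accurately enough to determine those integers.

## 4 Results

### 4.1 Constants that cannot be certified

**Theorem 4.1.** The constants $C(A,B)$ are exactly the nonnegative upper semicomputable numbers.

More precisely, there are an absolute constant $N_0$ and an algorithm with the following property. Given a program that prints rationals $q_0\ge q_1\ge\dots\ge0$, the algorithm outputs regions $A,B$, with at most $N_0$ intervals each, such that
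$$C(A,B)=\lim_j q_j.$$

**Corollary 4.2.**

1. No algorithm distinguishes $C(A,B)=0$ from $C(A,B)=1$, even when one of the two is promised.
2. For every sound verifier there are $A,B$ with $C(A,B)=1$ for which it accepts no positive lower bound.
3. There is a single pair $A,B$ such that, for every sound verifier, the supremum of the accepted lower bounds is strictly less than $C(A,B)$.

The same numbers arise in finite problems about sets of integers. Let $n$ range over the multiples of $4$ for which $nA$ and $nB$ have integer endpoints. For $S\subset\mathbb Z$, let $r_S(j)$ count the pairs $(s,s')\in S^2$ with $s+s'+1=j$. Put
$$\Delta_n=\min_S\frac{n\,\operatorname{osc}_{nA\cap\mathbb Z}r_S}{|S\cap[-n/4,n/4)|^2},$$
where $S+[0,1]\subset nB$ and the denominator is nonzero.

**Corollary 4.3.** We have $\Delta_n\to C(A,B)$. So the limit of this finite extremal problem can be any nonnegative upper semicomputable number.

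These statements are proved in Appendix B.

### 4.2 When certified bounds converge

**Theorem 4.4.** For any $A,B$ the following are equivalent.

1. Some sound verifier accepts lower bounds arbitrarily close to $C(A,B)$.
2. $C(A,B)$ is computable.
3. There is a computable function $R$ such that, for every $n\ge1$, some admissible $f$ has $\|f\|_2\le R(n)$ and $\operatorname{osc}_A(f*f)\le C(A,B)+1/n$.

Given $R$, the lower bounds can be obtained by branch and bound over linear programs.

In particular, the constant is computable whenever it is attained by an $L^2$ function. The proof is in Appendix C.

### 4.3 The two classical constants

**Theorem 4.5.** For each of $C_{6.2}$ and $C_{6.5}$, and each $K\ge16$, there are $(2K)^{2K}$ explicit semidefinite programs of size polynomial in $K$. Their smallest value $\Omega_K$ satisfies, respectively,
$$0\le C_{6.2}-\Omega_K=O(K^{-1/2}),\qquad 0\le C_{6.5}-\Omega_K=O(K^{-1}\log K).$$

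The programs, given in Appendix D, use cell masses, Bochner conditions and a Fejér–Riesz block, as in Kim and Pilanci (2026). They branch on all of the first $K$ Fourier coefficients.

This theorem is elementary, and we include it to place the two constants relative to Theorem 4.1. Cloninger and Steinerberger (2017) already expected their discretization to approach $C_{6.2}$. White (2022) proved convergence for the $L^2$ analogue, and Klep et al. (2023) give convergent hierarchies for polynomial problems in moments.

## 5 Conclusion

Certified relaxations can in principle determine both constants studied by Kim and Pilanci. In the larger family (1), they converge exactly when near-extremizers have a computable $L^2$ bound. Such a bound can fail to exist, and then formal verification and better search do not help.

Our results have two limitations. They do not improve the numerical bounds on $C_{6.2}$ or $C_{6.5}$, since the programs of Theorem 4.5 are too numerous to run. Also, the regions in Theorem 4.1 are built for the purpose, and the construction uses that (1) measures the mass of $f$ only on $I$. We do not know whether uncomputable constants occur when the total mass is used, or when one bounds $\max_A|f*f|$ for signed $f$.

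## References

- J. Cilleruelo, I. Ruzsa, C. Vinuesa. Generalized Sidon sets. *Adv. Math.* 225, 2010.
- A. Cloninger, S. Steinerberger. On suprema of autoconvolutions with an application to Sidon sets. *Proc. Amer. Math. Soc.* 145, 2017.
- T. Crmarić, V. Kovač, J. Rupčić. Sharpness of the Martin–O'Bryant autoconvolution inequality. arXiv:2611.12685, 2026.
- M. Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly* 80, 1973.
- P. Erdős, W. Fuchs. On a problem of additive number theory. *J. London Math. Soc.* 31, 1956.
- B. Georgiev, J. Gómez-Serrano, T. Tao, A. Z. Wagner. Mathematical exploration and discovery at scale. arXiv:2511.02864, 2025.
- H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24, 2011.
- J. K. Haugland. Advances in the minimum overlap problem. *J. Number Theory* 58, 1996.
- M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171, 2010.
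- Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\*=RE. arXiv:2001.04383, 2020.
- S. Kim, M. Pilanci. AI-assisted discovery of convex relaxations via dual agents. arXiv:2606.31182, 2026.
- I. Klep, V. Magron, J. Volčič. Sums of squares certificates for polynomial moment inequalities. arXiv:2306.05761, 2023.
- Y. Li. Undecidability of polynomial inequalities in subset densities and additive energies. arXiv:2505.07378, 2025.
- D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
- E. P. White. An almost-tight $L^2$ autoconvolution inequality. arXiv:2210.16437, 2022.
- E. P. White. A new bound for Erdős' minimum overlap problem. *Acta Arith.* 208, 2023.
- X. Xu, M. Schötz, J. Wang, V. Magron, I. Klep, O. Fawzi, M.-O. Renou. The bulk spectral gap is certifiable from above but uncomputable from below. arXiv:2606.03836, 2026.

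## A From convolution systems to flatness inequalities

In this appendix all implied constants are absolute. In particular, they do not depend on the regions of the unknowns. We write $m_0=m(x_0)$.

### A.1 Placing the pieces

**Lemma A.1.** From a window system one can compute regions $A,B$, with no more intervals than the system has, such that
$$C(A,B)=\inf\,2\varepsilon/m_0^2,$$
the infimum being over $\varepsilon$-flat assignments with $m_0>0$. Moreover, $C(A,B)\le2\varepsilon/m_0^2$ for any assignment whose sums, on their windows, all lie in one interval of length $\varepsilon$.

*Proof.* We give distinct integer positions $\operatorname{pos}(x)$ to the pieces, and distinct integer positions $\operatorname{pos}(W)$ to the windows. We maintain the following property: $\operatorname{pos}(x)+\operatorname{pos}(x')=\operatorname{pos}(W)$ exactly when $x*x'$ is a term of that window. Here $x=x'$ is allowed.

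The first piece and the first window get position $0$. Before a move, let $M$ bound the absolute values of all positions, and put $T=10M+1$.

- In (M1), place $v$ at $T$ and its windows at $T+\operatorname{pos}(x)$.
- In (M2), place $v_i$ at $T-\operatorname{pos}(x_i)$ and the window at $T$.
- In (M3), place $v$ at $T$ and $v'$ at $\operatorname{pos}(W)-T$.

Sums of two old positions are too small to meet a new window. Sums of two new positions are too large to meet any window, except for the intended sum in (M3). A sum of a new and an old position is too large to meet an old window. It meets a new window only as intended, because the old positions are distinct. So the property is preserved.

Now put
$$B=\bigcup_x\big(100\operatorname{pos}(x)+B_x\big),\qquad A=\bigcup_W\big(100\operatorname{pos}(W)+W\big).$$
Nonnegative $L^2$ functions on $B$ correspond to assignments through $f=\sum_xx(\cdot-100\operatorname{pos}(x))$. We have $\int_If=m_0$. Each $x*x'$ is supported in $[-20,20]$, so
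$$f*f\big(100\operatorname{pos}(W)+t\big)=2\Sigma(t)\qquad(t\in W).$$
This gives the last assertion and the inequality $C(A,B)\le\inf2\varepsilon/m_0^2$.

Conversely, suppose $m_0>0$. Then $\max_Af*f>0$, since the first window contains the support of $x_0*x_0$. Scale $f$ so that this maximum is $2$. The assignment is then $\varepsilon$-flat with $2\varepsilon=\operatorname{osc}_A(f*f)$. ∎

### A.2 The window system of a convolution system

Fix a convolution system. Its unknown $x_0$ is the initial piece. Add $x_*$ by (M1), with the *output window* $x_0*x_*$ on $[\frac14,1]$. Add the other unknowns by (M1) with the empty list.

We use two kinds of auxiliary pieces. A *unit* has region $[0,1]$. A *slack* has region $[-5,5]$, and a *slack off $B_y$* has as its region the closure of $[-5,5]\setminus B_y$. We write $\langle x_1,\dots,x_k\rangle$ for the window $\sum e_i*x_i$ on $[-4,4]$, created by (M2) with new units $e_i$.

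**(1) Equations.** Each item below uses its own new slacks.

- For each unknown $y$, add $\langle y,z\rangle$. If $y$ is subject to (E1), take $z$ off $B_y$.
- For (E2), add $\langle y,z\rangle$ together with $\langle y',z\rangle$ or $\langle y',y'',z\rangle$.
- For (E3), use (M1) to add a piece $\tilde y$ with region $B_{y''}$ and a window $y'*\tilde y$ on $[-4,4]$. Use (M3) to add a term $e*z$ to this window, with a new unit $e$. Add $\langle y,z,z'\rangle$ with $z'$ off $B_y$. Impose $\tilde y=y''$ as for (E2).
- Use (M3) to add a term $e*z$ to the first window, with a new unit $e$.

**(2) Calibration.** For each unit $e$, create two windows on $[-8,8]$,
$$e*r+\bar e*\bar r\qquad\text{and}\qquad\bar d*r+d*\bar r.$$
Here $r$ is added by (M1), then $\bar e,\bar r$ by (M3), then $\bar d,d$ by (M2). The regions are $[0,9]$ for $r$, $[-9,1]$ for $\bar r$, $[0,1]$ for $d$, and $[-1,0]$ for $\bar e$ and $\bar d$. These new pieces do not count as units.

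Finally, use (M1) to add one piece $b$ with region $[-5,5]$ and windows $e*b$ on $[-4,4]$, one for each unit $e$.

**(3) Output.** Add $g*h$ to the output window by (M3). By (M1), add $h'$ with the window $g*h'$, and then $g'$ with the windows $g'*h$ and $g'*h'$. These windows are on $[\frac14,1]$. The pieces $g,g'$ have region $[0,\frac14]$, and $h,h'$ have region $[0,1]$.

Let $A,B$ be the regions that Lemma A.1 gives for this window system.

**Proposition A.2.** Suppose the convolution system has an exact solution with $m_0>0$ and $x_*=s1_{[0,1]}$. Then
$$C(A,B)\le\frac{2(1-\sqrt{1-m_0s})}{m_0^2}.$$

*Proof.* Let every unit and every $d$ equal $\psi=\eta^{-1}1_{[0,\eta]}$. Let every $\bar e$ and $\bar d$ equal $\psi(-\cdot)$, and let $b=1_{[-5,5]}$.

In step (1), take $\tilde y=y''$. Choose each slack so that the sums, with the units deleted, equal $1$ on $[-5,5]$. For (E3) this means $z=1-y'*y''$, and $z'=y'*y''$ outside $B_y$. All slacks are nonnegative, by the definition of an exact solution.

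Every window $\langle\cdots\rangle$ and every window $e*b$ now equals $1$. The other windows of step (1) equal $1+F-\psi*F$, where $F$ is a convolution of two bounded functions. Since $F$ is continuous, they tend to $1$ uniformly as $\eta\to0$.

Take $r=\min(t,1)$ and $\bar r=\min(1-t,1)$ on their regions. On $[-9,9]$ both are Lipschitz and their sum is $1$. So the remaining windows of step (2) also tend to $1$.

Put $\rho=\sqrt{1-m_0s}$. Choose $g,g'$ with masses $\rho$ and $1$, and let $h=\rho1_{[0,1]}$ and $h'=1_{[0,1]}$. On $[\frac14,1]$ we have $x_0*x_*=m_0s$. The four windows of step (3) thus equal $1,\rho,\rho,1$. Apply Lemma A.1 and let $\eta\to0$. ∎

### A.3 Flat assignments solve the system

Fix an $\varepsilon$-flat assignment, with $\varepsilon$ smaller than a suitable absolute constant. Write $\mu(u)=\int tu(t)\,dt/m(u)$.

**Lemma A.3.** There is $c>0$ such that every unit $e$ has $m(e)=c(1+O(\varepsilon))$ and $\mu(e)=O(\varepsilon)$.

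*Proof.* For units $e,e'$, evaluate $e'*(e*b)=e*(e'*b)$ at $0$. This gives $m(e')/m(e)=1+O(\varepsilon)$, which is the first claim.

For the second, put
$$G=e*r,\quad\bar G=\bar e*\bar r,\quad H=\bar d*r,\quad\bar H=d*\bar r.$$
On $[-8,-1]$ we have $G=H=0$, and hence $\bar G,\bar H\in[1-\varepsilon,1]$. On $[2,8]$ we have $\bar G=\bar H=0$, and hence $G,H\in[1-\varepsilon,1]$. In particular all the pieces involved have positive mass. By commutativity,
$$\bar d*G=e*H,\qquad d*\bar G=\bar e*\bar H.\tag{3}$$
Evaluate the first identity at $5$ and the second at $-5$. This shows that $m(\bar d)/m(e)$ and $m(d)/m(\bar e)$ are $1+O(\varepsilon)$.

Let $\tau(F)=\int_{-5}^5F$. For $|s|\le1$, translating $G$ or $H$ to the right by $s$ changes $\tau$ by $-s+O(\varepsilon)$. Translating $\bar G$ or $\bar H$ changes it by $s+O(\varepsilon)$. Applying $\tau$ to (3) and dividing by the masses therefore gives
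$$\tau(G)-\mu(\bar d)=\tau(H)-\mu(e)+O(\varepsilon),\qquad\tau(\bar G)+\mu(d)=\tau(\bar H)+\mu(\bar e)+O(\varepsilon).$$
Both $\tau(G+\bar G)$ and $\tau(H+\bar H)$ are $10+O(\varepsilon)$. Adding the two relations, we get
$$\mu(e)+\mu(d)-\mu(\bar e)-\mu(\bar d)=O(\varepsilon).$$
By the choice of regions, each of the four signed terms is nonnegative. ∎

**Lemma A.4.** Let $e$ be a unit and let $x\ge0$ satisfy $e*x\le1$ on $[-4,4]$. Then $\int_Je*x=c\int_Jx+O(\varepsilon)$ for every interval $J\subset[-2,2]$.

*Proof.* Put $E=e/m(e)$, $y=m(e)x$ and $\mu=\mu(e)$. By Markov's inequality, $E$ has mass at least $\frac12$ on $[0,2\mu]$. So for every interval $J\subset[-3,2]$,
$$\tfrac12\int_Jy\le\int_{J+[0,2\mu]}E*y\le|J|+2\mu.$$
Now let $J\subset[-2,2]$ and $0\le s\le1$. Then $\int_{J-s}y-\int_Jy$ is a difference of two integrals over intervals of length $s$ in $[-3,2]$. Its absolute value is at most $2s+4\mu$.

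Averaging against $E(s)$ gives $|\int_Je*x-\int_Jy|\le6\mu$. Since $\int_Jy=O(1)$, Lemma A.3 lets us replace $m(e)$ by $c$. ∎

**Proposition A.5.** The unknowns form an $O(\varepsilon)$-solution of the convolution system. Moreover,
$$\varepsilon\ge m_0\min_J\int_Jx_*,\tag{4}$$
where $J$ ranges over the subintervals of $[0,1]$ of length $\frac12$.

*Proof.* By Lemma A.4, each window $\langle x_1,\dots,x_k\rangle$ gives
$$c\int_J(x_1+\dots+x_k)=|J|+O(\varepsilon)\qquad(J\subset[-2,2]).$$
Hence the functions $cy$ satisfy $\int_Jcy\le|J|+O(\varepsilon)$. They also satisfy (E1), (E2) and the copy equations $\tilde y=y''$, up to $O(\varepsilon)$.

For (E3), subtract the windows $y'*\tilde y+e*z$ and $\langle y,z,z'\rangle$ on subintervals of $B_y$. This gives
$$\big\|cy-(y'*\tilde y)1_{B_y}\big\|=O(\varepsilon).$$
Apply this to the last equation of (2) and integrate over $[0,1]$. There $c\mathbf 1$ and $c\tilde y$ are within $O(\varepsilon)$ of $1_{[0,1]}$ and $1_{[-2,2]}$. We obtain $1+O(\varepsilon)=c^{-2}(1+O(\varepsilon))$, so $c=1+O(\varepsilon)$. We may therefore drop $c$ and replace each $\tilde y$ by $y''$. This proves the first claim.

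For (4), let $X=x_0*x_*$ and $t\in[\frac12,1]$. The identity $g*(g'*h')=g'*(g*h')$ at $t$ gives $m(g)\ge(1-\varepsilon)m(g')$. The identity $g'*(g*h)=g*(g'*h)$ gives
$$m(g')-g'*X(t)\ge(1-\varepsilon)m(g).$$
Together they give $g'*X(t)\le2\varepsilon\,m(g')$, where $m(g')>0$. Integrate over $[\frac12,1]$. Since $g'*x_0$ is supported in $[0,\frac12]$ and has mass $m(g')m_0$, we obtain (4). ∎

## B Encoding an upper semicomputable number

Throughout, $\delta\le1$.

### B.1 Polynomial equations

**Lemma B.1.** Let $y_1,\dots,y_k$ be unknowns with regions in $[0,2]$ and masses $a_1,\dots,a_k$, and let $Q$ be a rational polynomial. One can add unknowns and equations so that:

- every exact solution with $a_i\le1$ and $Q(a)=0$ extends to the new system;
- every $\delta$-solution of the new system has $Q(a)=O_Q(\delta)$.

*Proof.* For $y$ with region in $[0,2]$, introduce $[y]=(y*\mathbf L)1_{[0,1]}$. This equals $m(y)1_{[0,1]}$ in an exact solution, and does so up to $O(\delta)$ in a $\delta$-solution.

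Such constant functions can be added by (E2), using a copy if necessary. Two of them, $u$ and $u'$, are multiplied by forming $[(u*u')1_{[0,2]}]$. A rational $\theta\in(0,1]$ is represented by $[1_{[0,\theta]}]$.

Write a positive multiple of $Q$ as $Q_+-Q_-$, where $Q_\pm$ are nonzero polynomials with nonnegative coefficients of sum at most $1$. Evaluate both by these operations and equate the results. When all $a_i\le1$, every intermediate value and every convolution is at most $1$. In a $\delta$-solution each operation contributes an error $O_Q(\delta)$. ∎

From now on we impose polynomial equations on masses in this way.

### B.2 Integers

A *box* is an unknown $v$ with region $[0,1]$, together with an unknown $v^+=(v*\mathbf 1)1_{[1,2]}$ and the equation $2m(v^+)=m(v)^2$. Since $\int_1^2v*1_{[0,1]}=\int tv(t)\,dt$, every $v=1_{[0,a]}$ with $a\le1$ gives an exact solution.

**Lemma B.2.** In a $\delta$-solution, a box $v$ of mass $a$ satisfies $\hat v(\xi)=\hat1_{[0,a]}(\xi)+O(\delta|\xi|)$.

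*Proof.* Let $V(t)=\int_{-\infty}^t(1_{[0,a]}-v)$. It is supported in $[0,2]$. We have $V\ge-\delta$, because $\int_0^tv\le\min(t+\delta,a)$. Also
$$\int V=\int tv(t)\,dt-\frac{a^2}2=O(\delta).$$
Hence $\|V\|_{L^1}=O(\delta)$. Finally, $\hat1_{[0,a]}(\xi)-\hat v(\xi)=2\pi i\xi\hat V(\xi)$. ∎

A *reciprocal* is a box $v$ together with a second box $u$, an unknown $\nu$ on $[0,1]$, an unknown $y$ on $[0,2]$, and the equations
$$2m(u)=m(v),\qquad y=(v*\nu)1_{[0,2]},\qquad y=(u*\mathbf 1)1_{[0,2]}.$$

**Lemma B.3.** For each integer $n\ge1$, a reciprocal has an exact solution with $m(v)=1/n$. In a $\delta$-solution with $a=m(v)>0$,
$$\operatorname{dist}(1/a,\mathbb Z)=O(\delta/a^3).$$

*Proof.* For $a=1/n$, take $v=1_{[0,a]}$, $u=1_{[0,a/2]}$ and $\nu=\sum_{j=0}^{n-1}u(\cdot-ja)$. Then $\nu\le1$ and $v*\nu=u*1_{[0,1]}$.

For the second claim, note that $|\hat F(\xi)|\le(1+4\pi|\xi|)\|F\|$ whenever $F$ is supported in $[0,2]$, by integration by parts. At $\xi=1/a\ge\frac12$ this gives
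$$\hat v(\xi)\hat\nu(\xi)=\hat u(\xi)\hat1_{[0,1]}(\xi)+O(\delta/a).$$
We have $\hat1_{[0,a]}(1/a)=0$ and $|\hat1_{[0,a/2]}(1/a)|=a/\pi$. By Lemma B.2, the left side is $O(\delta/a)$ and $|\hat u(\xi)|=a/\pi+O(\delta/a)$.

Since $|\hat1_{[0,1]}(\xi)|=a|\sin(\pi/a)|/\pi$, we conclude that $a^2|\sin(\pi/a)|=O(\delta/a)$. ∎

### B.3 Proof of Theorem 4.1

**Every $C(A,B)$ is upper semicomputable.** We have $\|f*f-g*g\|_\infty\le\|f-g\|_2\|f+g\|_2$. So $C(A,B)$ is the infimum of the oscillation over admissible step functions with rational breakpoints and values. These functions can be listed, and their oscillations computed exactly.

**The system.** Number all programs by positive integers. Let $\mathcal D$ be the set of triples $(p,n_1,n_2)$ such that program $p$ prints some rational smaller than $(n_1-1)/n_2$. Fix a polynomial $P$ for $\mathcal D$ by Theorem 2.1, and let $D\ge1$ bound its total degree. Put
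$$Q(a)=(a_0\cdots a_k)^DP(1/a_0,\dots,1/a_k),\qquad N=2D+8.$$

Let program $p$ print $q_0\ge q_1\ge\dots\ge0$, with limit $\alpha$. Then
$$(p,n_1,n_2)\in\mathcal D\iff(n_1-1)/n_2>\alpha.\tag{5}$$

Take reciprocals with masses $a_0,\dots,a_k$, and two further unknowns $y_1,y_2$ on $[0,1]$ with masses $\lambda$ and $s$. Impose $x_*=[y_2]$ and
$$a_0=m(1_{[0,1/p]}),\qquad Q(a)=0,\qquad m_0=(\lambda a_0\cdots a_k)^N,\qquad sa_1=m_0a_2.\tag{6}$$
The indicator $1_{[0,1/p]}$ is one unknown, subject to (E1). Choose
$$\ell=\min\big(\ell_0,(1+q_0)^{-4}\big),$$
where $\ell_0\le\frac14$ is a small positive rational fixed below.

Let $A,B$ be given by Appendix A. The input affects only the regions $[0,1/p]$ and $[0,\ell]$ and the regions derived from them. So the number of intervals is bounded, and all implied constants below are absolute.

**Upper bound.** Let $(p,n_1,n_2)\in\mathcal D$, and choose positive integers $n_3,\dots,n_k$ with $P(p,n_1,\dots,n_k)=0$. Put $n_0=p$ and $a_i=1/n_i$.

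For small $\lambda>0$, the equations (6) determine $0<m_0\le\ell$ and $s=m_0n_1/n_2\le1$. Take $x_0=(m_0/\ell)1_{[0,\ell]}$, $y_1=\lambda1_{[0,1]}$ and $y_2=s1_{[0,1]}$. By Lemmas B.1 and B.3 these extend to an exact solution.

Apply Proposition A.2 and let $\lambda\to0$. This gives $C(A,B)\le n_1/n_2$. By (5) these fractions have infimum $\alpha$, so $C(A,B)\le\alpha$.

**Lower bound.** Take an $\varepsilon$-flat assignment with $m_0>0$. We show that $2\varepsilon/m_0^2\ge\alpha$. Since $q_0\ge\alpha$, we may assume $2\varepsilon/m_0^2\le q_0$.

The first window gives $\frac12x_0*x_0\le1$ on $[0,2\ell]$. Integrating, $m_0\le2\sqrt\ell$. By the choice of $\ell$,
$$\varepsilon\le q_0m_0^2/2\le m_0^{3/2}.$$
For small $\ell_0$, Proposition A.5 applies, and the equations (6) hold up to $O(\varepsilon)$.

Put $\sigma=\lambda a_0\cdots a_k$. Then $\sigma^N=m_0+O(m_0^{3/2})$, so $m_0/2\le\sigma^N\le2m_0$. Thus $\sigma$ is positive, it is as small as we wish when $\ell_0$ is small, and
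$$\varepsilon\le\varepsilon/m_0=O(\sigma^{N/2})=O(\sigma^{D+4}).\tag{7}$$

Each of $\lambda,a_0,\dots,a_k$ is at most $1+O(\varepsilon)$. Hence each $a_i$, and also $a_0\cdots a_k$, is at least $\sigma/2$. Let $n_i$ be the integer nearest to $1/a_i$. By Lemma B.3,
$$1\le n_i\le3/\sigma,\qquad|1/a_i-n_i|=O(\varepsilon\sigma^{-3}).$$

From $Q(a)=O(\varepsilon)$ we get $P(1/a_0,\dots,1/a_k)=O(\varepsilon\sigma^{-D})$. The gradient of $P$ is $O(\sigma^{1-D})$ in the relevant range. So, by (7),
$$P(n_0,\dots,n_k)=O(\varepsilon\sigma^{-D-2})=O(\sigma^2).$$
The left side is an integer, so it is zero. Also $a_0=1/p+O(\varepsilon)$ gives $1/a_0=p+O(\varepsilon\sigma^{-2})$, so $n_0=p$. Hence $(p,n_1,n_2)\in\mathcal D$.

Finally, $\|x_*-s1_{[0,1]}\|=O(\varepsilon)$, so (4) gives $2\varepsilon\ge m_0(s-O(\varepsilon))$. The last equation of (6) then yields
$$\frac{2\varepsilon}{m_0^2}\ \ge\ \frac{a_2}{a_1}-O\Big(\frac{\varepsilon}{m_0\sigma}\Big)\ \ge\ \frac{n_1}{n_2}-O(\varepsilon\sigma^{-4})-O(\sigma^{D+3})\ \ge\ \frac{n_1}{n_2}-O(\sigma^2).$$
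In the last step we used $\varepsilon\le m_0^{3/2}=O(\sigma^{3D+12})$.

Since $1/n_2\ge\sigma/3$, the right side is at least $(n_1-1)/n_2$. This exceeds $\alpha$ by (5). We required only finitely many smallness conditions on $\ell_0$, all of them absolute, and we fix $\ell_0$ accordingly. Lemma A.1 now gives $C(A,B)\ge\alpha$. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 4.2.* Given a Turing machine, put $q_j=0$ if it halts within $j$ steps and $q_j=1$ otherwise. Theorem 4.1 produces regions whose constant is $0$ if the machine halts and $1$ if it does not. This proves part 1.

If part 2 failed for some sound verifier, listing all certificates would enumerate the nonhalting machines. That is impossible.

For part 3, let $\alpha=\sum_j4^{-j}$, summed over the indices $j$ of the nonhalting machines. This number is upper semicomputable and not computable. Choose $A,B$ with $C(A,B)=\alpha$. If the bounds accepted by a sound verifier had supremum $\alpha$, listing them would make $\alpha$ computable. ∎

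*Proof of Corollary 4.3.* We use the usual passage between sets and step functions (see Haugland, 1996; Cilleruelo et al., 2010). Let $f$ be the indicator of $(S+[0,1])/n$. Then $f*f$ is piecewise linear, with $f*f(j/n)=r_S(j)/n$. Applying (1) to $f$ gives $\Delta_n\ge C(A,B)$.

Conversely, scale a nearly optimal step function $f$ so that $f\le1$. Put each integer $s$ into $S$ independently with probability $n\int_{s/n}^{(s+1)/n}f$. Up to $O(1)$, each $r_S(j)$ is twice a sum of $O(n)$ independent indicators, and its mean is $n\,f*f(j/n)+O(1)$.

By Hoeffding's inequality and a union bound, with probability tending to $1$ we have $r_S(j)=n\,f*f(j/n)+O(n^{2/3})$ for all $j$. Likewise $|S\cap[-n/4,n/4)|=n\int_If+O(n^{2/3})$. Hence $\limsup\Delta_n\le C(A,B)$. ∎

## C The criterion for convergence

Here implied constants depend on $A$ and $B$. Let $q$ be a multiple of $4$ such that $qA$ and $qB$ have integer endpoints.

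**Lemma C.1.** Let $f$ be admissible with $\|f\|_2\le R$, where $R\ge1$. Let $M$ be an integer exceeding a sufficiently large constant times $R^2$. Then there is an admissible step function $f'$ on the grid $(q4^M)^{-1}\mathbb Z$ such that
$$\|f'\|_2\le2R,\qquad\operatorname{osc}_A(f'*f')\le\operatorname{osc}_A(f*f)+O(R^3M^{-1/2}).$$

*Proof.* We choose a good scale by pigeonholing, as in regularity arguments. Let $f_\delta=f*(2\delta)^{-1}1_{[-\delta,\delta]}$, and put
$$\omega(\delta)=\sup_{|h|\le2\delta}\|f_\delta(\cdot+h)-f_\delta\|_2.$$
By Plancherel's theorem,
$$\omega(\delta)^2=O(1)\int|\hat f(\xi)|^2\min\big(\delta|\xi|,(\delta|\xi|)^{-1}\big)^2d\xi.$$
So $\sum_j\omega(2^{-j})^2=O(R^2)$. Choose $\delta=2^{-j}$ with $M<j\le2M$ and $\omega=\omega(\delta)=O(RM^{-1/2})$. We may assume that $4\delta<1/q$.

Each $t\in A$ is within $2\delta$ of a point $t'$ with $[t'-2\delta,t'+2\delta]\subset A$. The value $f_\delta*f_\delta(t')$ is an average of values of $f*f$ on $A$. It differs from $f_\delta*f_\delta(t)$ by at most $R\omega$. Hence
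$$\operatorname{osc}_A(f_\delta*f_\delta)\le\operatorname{osc}_A(f*f)+2R\omega.$$

Outside $B$, the function $f_\delta$ is supported on layers of width $\delta$. On each layer, its translate by $\delta$ or by $-\delta$ vanishes. So $\|f_\delta1_{B^c}\|_2\le2\omega$.

The grid has mesh at most $\delta$, so averaging $f_\delta$ over its cells changes $f_\delta$ by at most $\omega$ in $L^2$. Let $f''$ be this average, restricted to $B$. Then
$$\|f''\|_2\le R,\qquad\|f''-f_\delta\|_2\le3\omega,\qquad\int_If''=1+O(\omega+R\sqrt\delta).$$
Passing from $f_\delta$ to $f''$ changes the autoconvolution by at most $6R\omega$ at every point. Since $f''*f''\le R^2$, the function $f'=f''/\int_If''$ has the required properties. ∎

*Proof of Theorem 4.4.* Assume (1). The accepted bounds can be listed, and $C(A,B)$ is upper semicomputable. This gives (2).

Assume (2). Search the rational step functions until one is found within $1/n$ of the optimum, and output an upper bound for its norm. This gives (3).

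Assume (3), and put $R=\max(1,R(n))$. Let $V$ be the least oscillation of an admissible step function on the grid of Lemma C.1 with heights at most $2R\,q^{1/2}2^M$. By that lemma,
$$V-1/n-O(R^3M^{-1/2})\le C(A,B)\le V.$$
The heights range over a polytope. The oscillation is the difference between the maximum and the minimum of finitely many quadratic forms in the heights.

Cover the polytope by small boxes. On each box, replace the forms by their tangent planes at the centre and subtract a bound on the error. The resulting linear programs give lower bounds that converge to $V$ as the boxes shrink. Choosing $n$, then $M$, then the boxes gives valid lower bounds arbitrarily close to $C(A,B)$. A verifier that accepts exactly these bounds is sound, which gives (1). ∎

## D Convergent relaxations for the two classical constants

We work on $\mathbb R/\mathbb Z$. Let $w_k=1-|k|/(K+1)$ for $|k|\le K$, and let $F_K=\sum_kw_ke^{2\pi ikt}$ be the Fejér kernel. It is nonnegative, has mass $1$, and satisfies $F_K(t)\le1/(4Kt^2)$ for $|t|\le\frac12$. Also $\sum_kw_k\le2K$.

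The variables are complex numbers $z_k=\bar z_{-k}$ for $|k|\le K$. They stand for the Fourier coefficients $\hat f(k)$.

**(1) Constraints for $C_{6.2}$.** Fix points $x_j\in I$, $O(K^3)$ in number, such that every point of $I$ is within $K^{-3}$ of one of them. Require $z_k=\sum_jp_je^{-2\pi ikx_j}$ for a probability vector $p$. Put
$$\Phi(t)=\sum_kw_kz_k^2e^{2\pi ikt}.$$

**(2) Constraints for $C_{6.5}$.** Require $z_0=\frac14$, and put $u_k=\hat1_I(k)-z_k$. Require the Toeplitz matrices $(z_{j-l})$ and $(u_{j-l})$, with $0\le j,l\le K$, to be positive semidefinite. Put
$$\Phi(t)=4\sum_kw_k\bar z_ku_ke^{2\pi ikt}.$$

**(3) Branching.** Cover the range $[-1,1]^{2K}$ of the real and imaginary parts of $z_1,\dots,z_K$ by $(2K)^{2K}$ boxes of side $1/K$. On each box, let $\Phi^{\rm lin}$ be the linearization of $\Phi$ in $z$ at the centre. Then $|\Phi-\Phi^{\rm lin}|\le1/K$ in case (1), and $|\Phi-\Phi^{\rm lin}|\le4/K$ in case (2).

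The program for a box minimizes $\Omega$ subject to the constraints above, to $z$ lying in the box, and to
$$\Phi^{\rm lin}(t)\le\Omega+30/K\quad\text{for all }t.$$
The last condition is semidefinite by the Fejér–Riesz theorem. Let $\Omega_K$ be the smallest value over all boxes.

*Proof of Theorem 4.5.* **Validity.** In case (2), take $z_k=\hat f(k)$. The Toeplitz matrices are positive semidefinite because $f,g\ge0$. The function $\Phi$ is four times a Fejér mean of the overlap, so it is at most the score of $f$.

In case (1), move the mass of $f$ to the nearest points $x_j$. This changes each $\hat f(k)^2$ by at most $4\pi K^{-2}$, so $\Phi\le\max f*f+8\pi/K$.

In both cases $f$ gives a feasible point whose $\Omega$ is its score. Hence $\Omega_K$ is at most the sharp constant.

**Rounding.** Take a feasible point, so that $\Phi\le\Omega':=\Omega+34/K$. Put $\phi(t)=\sum_kw_kz_ke^{2\pi ikt}$.

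In case (1), $\phi=\sum_jp_jF_K(\cdot-x_j)\ge0$, and $\phi*\phi=F_K*\Phi\le\Omega'$ on the circle. Let $\delta=K^{-1/2}$, and restrict $\phi$ to $[-\frac14-\delta,\frac14+\delta]$. The restriction has mass at least $1-1/(2K\delta)=1-\delta/2$, and its autoconvolution on $\mathbb R$ is at most $\Omega'$. Dilating it onto $I$ gives
$$C_{6.2}\le\frac{(1+4\delta)\,\Omega'}{(1-\delta/2)^2}.$$

In case (2), put $\chi(t)=\sum_kw_ku_ke^{2\pi ikt}$. The Toeplitz conditions give $\phi,\chi\ge0$, and $\phi+\chi=F_K*1_I\le1$. Also
$$4\int\phi(x)\chi(x+t)\,dx=F_K*\Phi(t)\le\Omega'.$$
Let $\rho=\|F_K*1_I-1_I\|_{L^1}=O(K^{-1}\log K)$. The function $\phi$ has total mass $\frac14$, of which at most $\rho$ lies outside $I$. Choose $f$ with $\phi1_I\le f\le1_I$ and $m(f)=\frac14$, and put $g=1_I-f$.

Then $\|f-\phi\|_{L^1}\le2\rho$ and $\|g-\chi\|_{L^1}\le3\rho$. All four functions are bounded by $1$, so $C_{6.5}\le\Omega'+20\rho$.

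Minimizing over feasible points gives the two stated rates. ∎
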